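# A Sauer–Shelah Lemma for Permutation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutation complexity of a loss class is the least number of permutations needed to sort the losses of all its hypotheses on $n$ data points. It was introduced to control the uniform estimation of loss CDFs, and it gives a nearly parametric rate whenever it is polynomial in $n$. We ask whether it obeys a Sauer–Shelah lemma: must it be either polynomial or exponential? Suppose that at most $d$ pairwise comparisons of losses can be set independently, and that each hypothesis incurs at most $k$ distinct loss values. We prove that the largest possible permutation complexity is
$$n^{\Theta(d\log(2+k/d))}$$
for all $2\le k\le n$ and $1\le d\le\sqrt n$. Thus, for fixed $d$, the degree of the polynomial is logarithmic in the number of loss values, and for real-valued losses the dichotomy is between quasi-polynomial and exponential growth. Ties are the only cause: without them, the maximum is exactly a sum of $d+1$ Stirling numbers. As a consequence, we characterize the classes for which permutation complexity certifies distribution-free CDF estimation.

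## 1 Introduction

Risk-sensitive learning judges a model by functionals of its loss distribution, such as the conditional value at risk. Many of these functionals are Lipschitz in the Cumulative Distribution Function (CDF) of the loss (Huang et al., 2021). One uniform guarantee for CDF estimation therefore covers all of them. To obtain such a guarantee, Leqi, Huang, Lipton and Azizzadenesheli (2022) introduced the *permutation complexity* $\mathcal N_\Pi$. They showed that the loss CDFs of all hypotheses can be estimated with error of order $\sqrt{\log(4\mathcal N_\Pi)/n}$.

In that bound, $\mathcal N_\Pi$ plays the role of the growth function. The growth function is useful because of the Sauer–Shelah lemma: it is either exponential, or polynomial with degree bounded by a dimension. However, no counterpart was known for $\mathcal N_\Pi$. Leqi et al. bound it for finite classes, monotone functions and binary losses, and leave other classes to future work.

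There is an evident obstruction to small permutation complexity. If a class can order $d$ pairs of data points in all $2^d$ ways, then it needs $2^d$ permutations. We call the largest such $d$ the *comparison dimension*, and we ask how large $\mathcal N_\Pi$ can be when $d$ is bounded. The difficulty comes from ties, which arise with hinge, clipped and quantized losses. A loss vector with ties is sorted by many permutations, so we must choose permutations that many hypotheses can share.

The answer depends on the number $k$ of loss values. Take $d=1$. Direct counting gives an upper bound of $n^{O(k)}$, and the theory of partial concepts gives $n^{O(\log n)}$. Known lower bounds, used as black boxes, give $\max\{n,k^{\Omega(\log k)}\}$. For constant $k$, these leave the degree of the polynomial anywhere between $1$ and $O(k)$. We show that it is $\Theta(\log k)$.

Our contributions are as follows.

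1. Matching upper and lower bounds of $n^{\Theta(d\log(2+k/d))}$ on the worst-case permutation complexity (Section 4.2).
2. The exact maximum for losses without ties (Section 4.1).
3. A characterization of when permutation complexity yields distribution-free CDF estimation, and a single class and distribution for which it grows as $n^{\Theta(\log n)}$ (Section 5).

## 2 Related Literature

Uniform CDF estimation has been studied through VC dimension (see Wainwright, 2019) and generic chaining (Bartl and Mendelson, 2023). Special cases of permutation complexity appear in extremal set theory. For binary losses it is the width of a set family, by Dilworth's theorem; see Ge et al. (2026) for antichains of bounded VC dimension. Nagy and Patkós (2026) study the covering problem that corresponds to the class of all $k$-valued functions. Raz (2000) and Cibulka and Kynčl (2012) count permutations under a different notion of shattering, which allows exponential growth.

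The closest work concerns partial concept classes. Alon, Hanneke, Holzman and Moran (2021) showed that a partial class of VC dimension $d$ on $n$ points can be extended to $n^{O(d\log n)}$ total concepts. They derived a nearly matching lower bound from work on the Alon–Saks–Seymour problem (Göös, 2015; Balodis et al., 2021), and Pabbaraju (2026) made it tight. Alon, Hanneke, Moran and Waknine (2026) treat approximate extensions. If ties are read as undefined comparisons, these results give the endpoint $k=n$ of our theorem, using the embedding in Lemma B.1. To our knowledge, both of our bounds are new for $k=n^{o(1)}$.

Our proofs borrow several ideas. The upper bound shrinks lists of candidates, in the spirit of Brukhim et al. (2022), and ends with the boosting argument of Alon et al. (2021). The lower bound uses Pabbaraju's buckets with random priorities and the blockwise density argument of Göös et al. (2016). It also uses a classical system of lines of large girth (cf. Lazebnik and Ustimenko, 1995). The new ingredients are a prediction lemma for sublevel sets, a gadget with few tests and many labels, and an elementary argument for combining gadgets.

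## 3 Preliminaries

Logarithms are in base 2, and $c,C$ denote positive absolute constants. For a hypothesis class $\mathbb F$ and a loss $\ell$, let $\mathbb F_\ell$ be the class of functions $\ell_f(z)=\ell(f(x),y)$ on the data space $\mathcal Z$.

Let $\mathbb J$ be a class of real functions on a set $V$ of $n$ points. A permutation of $V$ *sorts* $\zeta\in\mathbb J$ if $\zeta$ is non-decreasing along it. Following Leqi et al. (2022), $\mathcal N_\Pi(\mathbb J,V)$ is the least number of permutations such that each $\zeta\in\mathbb J$ is sorted by one of them. Its expectation over an i.i.d. sample of size $n$ from $\mathbb P$ is $\mathcal N_\Pi(n,\mathbb J,\mathbb P)$. Repeated points have no effect. Only the weak order induced by a function matters, so we may assume $|\mathbb J|\le n^n$.

A *cut* of $\zeta$ is a sublevel set $\{v:\zeta(v)\le r\}$ other than $\emptyset$ and $V$. A permutation sorts $\zeta$ exactly when every cut of $\zeta$ is one of its prefixes. Hence one permutation sorts a whole subclass if and only if any two cuts of its members are comparable under inclusion.

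We say that $\zeta$ *orients* the pair $\{u,v\}$ from $u$ to $v$ if $\zeta(u)<\zeta(v)$. Likewise, a set $S$ orients it from $u$ to $v$ if $u\in S$ and $v\notin S$.

**Definition 3.1 (Comparison dimension).** A set $T$ of pairs is *shattered* by $\mathbb J$ if every orientation of $T$ is produced by some $\zeta\in\mathbb J$. The *comparison dimension* of $\mathbb J$ is the supremum of $|T|$ over finite shattered sets.

This is the VC dimension of the partial concept class of comparisons. A shattered set contains no cycle, so on $n$ points the dimension is less than $n$.

## 4 Growth of the Permutation Complexity

### 4.1 Losses without Ties

We start with injective functions, for which $\mathcal N_\Pi$ simply counts the induced orders. Let
$$\sigma(n,d)=\sum_{i=0}^{d}{n\brack n-i},$$
where the Stirling number ${n\brack n-i}$ is the coefficient of $z^i$ in $\prod_{j=1}^{n-1}(1+jz)$. For fixed $d$, we have $\sigma(n,d)=\Theta(n^{2d})$.

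**Proposition 4.1.** *Among classes of injective functions on $n$ points with comparison dimension at most $d$, the largest permutation complexity is $\sigma(n,d)$.*

*Proof.* The cases $n=1$ and $d=0$ are immediate. Otherwise fix $v\in V$, and let $A$ be the set of orders induced on $V\setminus\{v\}$. For $u\ne v$, let $A_u\subseteq A$ consist of the orders that extend within the class both with $v$ before $u$ and with $v$ after $u$. An order with $e$ extensions belongs to at least $e-1$ of the sets $A_u$. If $A_u$ shatters $T$, then the class shatters $T\cup\{\{u,v\}\}$. By induction, the number of orders is at most
$$|A|+\sum_{u\ne v}|A_u|\le\sigma(n-1,d)+(n-1)\sigma(n-1,d-1)=\sigma(n,d).$$

For equality, take the permutations of $[n]$ in which at most $d$ entries precede a smaller entry. Inserting $1,\dots,n$ in turn shows that there are $\sigma(n,d)$ of them. Given a shattered forest $T$, orient each tree towards its smallest vertex. Then $|T|$ entries precede a smaller entry, so $|T|\le d$. ∎

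These sums also count the rankings of generic points by distance (Good and Tideman, 1977; see also Cover, 1967). The upper bound can alternatively be deduced from the filtration of Varchenko and Gelfand (1987).

### 4.2 Losses with Ties

Let $N(n,d,k)$ be the largest value of $\mathcal N_\Pi(\mathbb J,V)$ when $|V|\le n$, the comparison dimension is at most $d$, and each function takes at most $k$ values. The values may differ between functions, so $k=n$ imposes no restriction.

**Theorem 4.2.** *For all integers $2\le k\le n$ and $1\le d\le\sqrt n$,*
$$n^{\,c\,d\log(2+k/d)}\;\le\;N(n,d,k)\;\le\;n^{\,C\,d\log(2+k/d)}.$$
*The upper bound holds for every $d\ge1$. The lower bound is attained by functions with values in $\{0,\dots,k-1\}$.*

The upper bound is proved in Appendix A and the lower bound in Appendix B. We describe the ideas here.

Even a two-valued function can orient $\Theta(n^2)$ pairs, so boosting on pairs takes $\Theta(\log n)$ rounds. We work instead with the cuts, of which there are fewer than $k$. Suppose a cut is known to be a prefix of one of $L$ permutations. We show that seeing $O(d)$ other cuts of the same function shortens this list to a small power of $L$, with constant probability. The same examples serve lists of all lengths at once. This allows us to finish in $O(\log(2+k/d))$ rounds, each described by $O(d\log n)$ bits.

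For the lower bound, each cut records the answer to one test, and a permutation amounts to a guess at all answers. We construct tests of which no two can be answered independently, although every guess fits only an $n^{-\Omega(\log k)}$ fraction of the hypotheses.

## 5 Consequences for CDF Estimation

Let $e_n(\mathbb F,\ell)=\sup_{f,r}|\widehat F(r;f)-F(r;f)|$ be the uniform error of the empirical loss CDFs. Leqi et al. (2022, Section 4) show that, with probability at least $1-\delta$,
$$e_n(\mathbb F,\ell)\le C\sqrt{\frac{\log\big(4\,\mathcal N_\Pi(n,\mathbb F_\ell,\mathbb P)/\delta\big)}{n}}.\tag{1}$$

**Corollary 5.1.** *Let $d$ be the comparison dimension of $\mathbb F_\ell$, and let $n\ge2$.*

1. *If $d<\infty$, then $\mathcal N_\Pi(n,\mathbb F_\ell,\mathbb P)\le n^{Cd\log n}$ for every $\mathbb P$.*
2. *If $d=\infty$, then $\sup_{\mathbb P}\mathcal N_\Pi(n,\mathbb F_\ell,\mathbb P)\ge2^{n/50}$.*
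3. *There are a loss class with $d=1$ and a single distribution $\mathbb P$ for which $\mathcal N_\Pi(n,\mathbb F_\ell,\mathbb P)=n^{\Theta(\log n)}$ as $n\to\infty$.*

*In particular, the right side of (1) tends to zero uniformly in $\mathbb P$ if and only if $d<\infty$.*

The proof is in Appendix C.

**Remark 5.2.** We can now compare the two approaches of Leqi et al. Their second approach uses the VC dimension $\nu$ of the sublevel sets and gives the rate $\sqrt{\nu/n}$. Lemma A.1 shows that $\nu\le2d+1$. So whenever (1) gives a distribution-free guarantee, the VC approach gives the rate $\sqrt{(d+1)/n}$. For the class in part 3, the bound (1) loses a factor of order $\log n$. Conversely, $\nu$ does not bound $d$. Quasi-convex functions on the line have $\nu=2$, yet they shatter the pairs $\{-j,j\}$, $1\le j\le m$, for every $m$.

## 6 Discussion

Permutation complexity obeys a Sauer–Shelah lemma in which the degree depends logarithmically on the number of loss values. We have not optimized the constants in the exponent, and we do not claim a matching lower bound for $d>\sqrt n$. Our upper bound is existential. An efficient construction would be useful, since an empirical distortion risk is a fixed weighted sum of losses on the hypotheses sorted by one permutation.

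## References

- N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021. arXiv:2107.08444.
- N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
- K. Balodis, S. Ben-David, M. Göös, S. Jain and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*, 2021.
- D. Bartl and S. Mendelson. A uniform Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2312.06442, 2023.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
- J. Cibulka and J. Kynčl. Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *J. Combin. Theory Ser. A*, 2012.
- T. Cover. The number of linearly inducible orderings of points in $d$-space. *SIAM J. Appl. Math.*, 1967.
- G. Ge, H. Wang, Z. Xu and Y. Zhang. Largest Sperner families with bounded VC-dimension. arXiv:2611.06860, 2026.
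- I. J. Good and T. N. Tideman. Stirling numbers and a geometric structure from voting theory. *J. Combin. Theory Ser. A*, 1977.
- M. Göös. Lower bounds for clique vs. independent set. *FOCS*, 2015.
- M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*, 1994.
- A. Huang, L. Leqi, Z. Lipton and K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. *NeurIPS*, 2021.
- F. Lazebnik and V. Ustimenko. Explicit construction of graphs with an arbitrary large girth and of large size. *Discrete Appl. Math.*, 1995.
- L. Leqi, A. Huang, Z. Lipton and K. Azizzadenesheli. Supervised learning with general risk functionals. *ICML*, 2022. arXiv:2206.13648.
- Z. L. Nagy and B. Patkós. Chain covers in the Boolean lattice. arXiv:2606.29385, 2026.
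- C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.
- R. Raz. VC-dimension of sets of permutations. *Combinatorica*, 2000.
- A. Varchenko and I. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 1987.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## Appendix A. Proof of the Upper Bound in Theorem 4.2

Throughout, $\mathbb J$ has comparison dimension at most $d$, and we may assume $d\le n$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *View a tuple $(S_1,\dots,S_t)$ of sublevel sets of a single function in $\mathbb J$ as a subset of $V\times[t]$. The family of all such tuples has VC dimension at most $2d+t$, and hence at most $(nt+1)^{2d+t}$ members. In particular, $O(d)$ cuts of one function can be specified with $O(d\log n)$ bits.*

*Proof.* Let $W\subseteq V\times[t]$ be shattered. Match its elements within each layer $V\times\{i\}$, obtaining at least $(|W|-t)/2$ disjoint couples. For any choice of one element from each couple, some tuple contains the chosen elements and omits their partners. The underlying pairs of $V$ can therefore be oriented independently. So they are distinct, and there are at most $d$ of them. The count follows from Sauer's lemma. ∎

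**Lemma A.2.** *Let $\mathcal P$ be the set of nonempty proper prefixes of $L$ permutations.*

(a) *Each $S\in\mathcal P$ orients a set $B(S)$ of at most $L$ pairs, such that every $S'\in\mathcal P$ incomparable with $S$ orients one of them oppositely.*

(b) *Each $S\in\mathcal P$ orients a set $B^*(S)$ of at most $L(1+\log n)^2$ pairs, such that any incomparable $S,S'\in\mathcal P$ orient some pair of $B^*(S)\cap B^*(S')$ oppositely.*

*Proof.* (a) In each permutation, take the last point $u$ of $S$ and the first point $v$ outside $S$. A prefix incomparable with $S$ contains $v$ and omits $u$.

(b) Assign to each member of $\mathcal P$ one permutation of which it is a prefix. Write $\pi[a]$ for the prefix of length $a$. Let $S=\pi[a]$ and $S'=\pi'[b]$ be incomparable, and let $b'$ be the largest integer with $S\not\subseteq\pi'[b']$. Then $1\le b\le b'<n$.

Let $u_e$ be the first point of $\pi$ outside $\pi'[e]$. For every $e\in[b,b']$ we have $u_e\in S\setminus S'$. Take the largest $j$ such that $[b,b']$ contains a multiple of $2^j$. This multiple is unique, so it equals
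$$e=2^j\lceil b/2^j\rceil=2^j\lfloor b'/2^j\rfloor .$$
There are at most $1+\log n$ possible values of $j$. Thus $u_e$ lies on a list of that many points computed from $(S,\pi,\pi')$, and on another such list computed from $(S',\pi,\pi')$.

By symmetry, some point of $S'\setminus S$ lies on a second list for each of the two sets. Let $B^*(S)$ consist of the pairs oriented by $S$ that take one point from each of its two lists, over all $L$ choices of $\pi'$. ∎

A *link* is a chain of one or two nonempty proper subsets of $V$. It is a link *of $\zeta$* if these sets are cuts of $\zeta$. A permutation *covers* a link if its sets are prefixes. A link orients a pair if one of its sets does, and two links *clash* if together they do not form a chain.

A family $\mathcal O$ of links is *$\Delta$-witnessed* if each $o\in\mathcal O$ orients a set $B(o)$ of at most $\Delta$ pairs, such that every link of $\mathcal O$ that clashes with $o$ orients one of them oppositely. Every family is $n^2$-witnessed. By Lemma A.2(a), a family covered by $L$ permutations is $2L$-witnessed.

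**Lemma A.3 (Prediction).** *Let $t=400d$. For $j\in[t]$, let $\mathcal O_j$ be $\Delta_j$-witnessed, with $\lambda_j:=\log\Delta_j\ge1000$. Let $O_j\in\mathcal O_j$ be random links with any joint law under which they are always links of a common function in $\mathbb J$. Then there are sets $\mathcal L_j$ of at most $\Delta_j^{1/4}$ permutations, with $\mathcal L_j$ a function of $(O_i)_{i\ne j}$, such that*
$$\sum_{j=1}^t\Pr(\text{no member of }\mathcal L_j\text{ covers }O_j)\le t/2 .$$

*Proof.* Reorder the indices so that $\lambda_1\le\dots\le\lambda_t$. Say that a sequence of links *supports* a set $T$ of pairs if $T$ is shattered by the functions in $\mathbb J$ that have all these links.

We process $j=1,\dots,t$ and declare each index *kept* or *dropped*. These decisions depend only on the joint law. We also construct random sets $T_j$ supported by $(O_j,\dots,O_t)$, starting from $T_1=\emptyset$. Let $X_j$ be the tuple of those $O_i$ with $i<j$ kept, and define the mutual informations
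$$I_j=I(T_j;O_j\mid X_j,O_{>j}),\qquad \Gamma_j=I(T_j;O_{\ge j}\mid X_j).$$

If $I_j>\lambda_j/100$, drop $j$ and put $T_{j+1}=T_j$. The chain rule gives $\Gamma_{j+1}=\Gamma_j-I_j$.

Otherwise keep $j$, and let
$$\mathcal A_j=\{o\in\mathcal O_j:(o,O_{>j})\text{ supports }T_j\}.$$
This family contains $O_j$. Its members that clash with no member of $\mathcal A_j$ are all covered by one permutation $\pi_j$, which we choose as a function of $(T_j,O_{>j})$. If $O_j$ is such a member, put $\beta_j=\bot$ and $T_{j+1}=T_j$.

If it is not, choose $\beta_j\in B(O_j)$ that is oriented oppositely by some $o\in\mathcal A_j$, and put $T_{j+1}=T_j\cup\{\beta_j\}$. Both $(O_j,O_{>j})$ and $(o,O_{>j})$ support $T_j$, so $O_{>j}$ supports $T_{j+1}$. Also $\beta_j\notin T_j$, because $O_j$ fixes its orientation.

Let $p_j=\Pr(\beta_j\ne\bot)$. Since $T_{t+1}$ is shattered, $\sum_{j\text{ kept}}p_j\le d$. For kept $j$,
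$$\Gamma_{j+1}\le I(T_j;O_{>j}\mid X_j,O_j)+H(\beta_j\mid O_j)\le\Gamma_j+1+p_j\lambda_j .$$
Put $\lambda_{t+1}=\lambda_t$ and follow the nonnegative quantity $\Gamma_j/\lambda_j$, which starts at zero. Because $\lambda_j$ is non-decreasing, this quantity falls by at least $1/100$ at a dropped index and rises by at most $p_j+1/1000$ at a kept index. Hence at most $100d+t/10$ indices are dropped. For these, take $\mathcal L_j=\emptyset$.

Now fix a kept $j$. Write $Y=(X_j,O_{>j})$ and $a(o,Y)=\Pr(\pi_j\text{ covers }o\mid Y)$. Let $E$ be the event that $\pi_j$ covers $O_j$ and $a(O_j,Y)<\Delta_j^{-1/8}$. If $T_j$ and $O_j$ were independent given $Y$, then $E$ would have probability at most $\Delta_j^{-1/8}$. Data processing for relative entropy therefore gives
$$I_j\ge\Pr(E)\,\lambda_j/8-1,$$
so $\Pr(E)\le0.088$.

Let $\mathcal L_j$ consist of $\lfloor\Delta_j^{1/4}\rfloor$ fresh independent draws from the law of $\pi_j$ given $Y$. It fails to cover $O_j$ with probability at most
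$$p_j+0.088+\exp\big(-\lfloor\Delta_j^{1/4}\rfloor\Delta_j^{-1/8}\big)\le p_j+0.09 .$$
For each value of $Y$, fix the best outcome of these draws. The failure probabilities then sum to at most $101d+0.19t<t/2$. ∎

We also use the one-inclusion predictor of Haussler et al. (1994), as extended to partial classes by Alon et al. (2021). For a partial concept class of VC dimension at most $d$, it is a deterministic rule with the following guarantee. Given $m$ i.i.d. examples labeled by a concept, drawn from any distribution on that concept's domain, it returns a total predictor with expected error at most $d/(m+1)$.

**Lemma A.4.** *Let $\zeta\in\mathbb J$ orient every pair in a set $E$. Then $O(d\log n\cdot\log(2+|E|/d))$ bits suffice to specify an orientation of all pairs that agrees with $\zeta$ on $E$. The decoder need not know $E$.*

*Proof.* Give each pair of $E$ weight 1. In each round, some $3d$ oriented pairs make the one-inclusion predictor err on at most a third of the current weight. Record them, and double the weights of the errors. After $r$ rounds the total weight is at most $|E|(4/3)^r$. A pair that is wrong in at least half of the rounds has weight at least $2^{r/2}$. Since $4/3<\sqrt2$, after $O(\log(2+|E|/d))$ rounds the majority vote errs on at most $d$ pairs of $E$. Record these as well. ∎

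### A.2 Proof of the Bound

We may assume that $n$ exceeds an absolute constant, since $\mathcal N_\Pi\le n^n$. Put $\kappa=1+\lceil k/d\rceil$ and $R=\lceil20\log\kappa\rceil$.

Fix a distribution $\mu$ on $\mathbb J$. We will assign messages of $b=O(d\log n\log\kappa)$ bits to functions of total mass at least $1/2$, so that functions with the same message are sorted by one permutation. Apply this repeatedly, with $\mu$ uniform on the functions not yet sorted. After at most $1+n\log n$ repetitions all functions are sorted, and we have used $2^{O(b)}$ permutations, as required.

**Step 1: Anchors.** Let $S_1\subsetneq\dots\subsetneq S_h$ be the cuts of $\zeta$, so that $h<k$. The message begins with $h$ and the cuts $S_a$ whose index is divisible by $\kappa$. There are at most $d$ of these, so Lemma A.1 applies. Call $\{S_i,S_j\}$ a *short link* of $\zeta$ if $0\le j-i<\kappa$. There are at most $k\kappa\le d\kappa^2$ short links.

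**Step 2: Shrinking the lists.** Put
$$\Delta_s=n^{2^{1-s}},\qquad \Delta_*=\max\{2^{1000},(2R)^4\},$$
and let $J$ be the first $s\ge0$ with $\Delta_s<\Delta_*$. Since $R=O(\log n)$ and $n$ is large, we have $J\ge1$. Both $J$ and $\log\Delta_*$ are $O(\log\log n)$.

We maintain sets of permutations $\Pi_1,\dots,\Pi_J$, initially empty and always determined by the message so far. Each of $R$ rounds adds at most $\Delta_s^{1/4}$ permutations to $\Pi_{s+1}$, for each $s<J$. Hence, at all times,
$$2|\Pi_{s+1}|\le2R\Delta_s^{1/4}\le\Delta_{s+1}.$$
The *stage* of a link is the largest $s$ such that a member of $\Pi_s$ covers it, or $0$ if there is none. The links of stage $s$ form a $\Delta_s$-witnessed family. Give such a link weight $\log\Delta_s$ if $s<J$, and weight $0$ if $s=J$. Let $\Psi$ be the total weight of the short links of $\zeta$. Initially, $\Psi\le2d\kappa^2\log n$.

To define a round, let $\zeta\sim\mu$ and condition on the message so far. If $\Psi=0$ almost surely, do nothing. Otherwise consider the following auxiliary experiment. Draw $\zeta$ from its conditional law reweighted by $\Psi$. Then draw $t=400d$ of its short links independently, with probabilities proportional to their weights.

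Apply Lemma A.3 conditionally on the stages of these links. For some index $j$, this gives a list that depends only on the other links and the stage of $O_j$, and that covers $O_j$ with probability at least $1/2$. By exchangeability, we may take $j=t$. Denote the list by $\mathcal L(O_1,\dots,O_{t-1};s)$, where $s$ stands for the stage of $O_t$, and take it to be empty wherever it is undefined.

In the actual round, the encoder draws $O_1,\dots,O_{t-1}$ from the short links of its own function in the same way. It appends them to the message, at a cost of $O(d\log n)$ bits by Lemma A.1. We then add $\mathcal L(O_1,\dots,O_{t-1};s)$ to $\Pi_{s+1}$ for every $s<J$. An encoder with $\Psi=0$ appends a blank, and the sets do not change.

By the reweighting, the expected total weight of the short links whose stage rises is at least half the conditional expectation of $\Psi$. Each such link loses at least half its weight, and no weight increases. So each round multiplies $\mathbb E\Psi$ by at most $3/4$. After $R$ rounds, $\mathbb E\Psi\le2d\kappa^{-6}\log n$. By Markov's inequality and $\kappa\ge2$, with probability at least $1/2$,
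$$\Psi\le d\kappa^{-3}\log n.\tag{2}$$
For each function that admits draws satisfying (2), fix such draws. These functions have mass at least $1/2$. We complete their messages in one of two ways.

**Step 3a: The case $\kappa^3\le\log n$.** Append the stage of every short link. By (2), at most $d$ short links have stage $0$; append them in full. For each short link of stage $s\ge1$, append the index of a covering permutation in $\Pi_s$, using at most $\log\Delta_s$ bits. The total cost is
$$O(d\log n)+\Psi+O(d\kappa^2\log\log n)=O(d\log n).$$

Suppose $\zeta$ and $\zeta'$ have the same message, and consider cuts $S_i$ and $S'_j$. By symmetry, assume $i\le j$. If $j-i<\kappa$, then the links $\{S_i,S_j\}$ and $\{S_i',S_j'\}$ are equal or are covered by the same permutation. Otherwise $[i,j]$ contains a multiple $a$ of $\kappa$, and $S_i\subseteq S_a=S_a'\subseteq S_j'$. In both cases the two cuts are comparable.

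**Step 3b: The case $\kappa^3>\log n$.** Now (2) gives $\Psi<d$, so fewer than $d$ short links have stage below $J$. Append them in full. Their sets form a chain, so one further permutation covers them all. Every cut of $\zeta$ is now a prefix of one of at most $\Delta_*$ permutations determined by the message.

Apply Lemma A.2(b) to these permutations, and let $E=\bigcup_iB^*(S_i)$. Then
$$|E|\le k\Delta_*(1+\log n)^2\le d\kappa^{O(1)}.$$
Append the description given by Lemma A.4, which has $O(d\log n\log\kappa)$ bits. If two functions with the same message had incomparable cuts, they would orient oppositely a pair lying in both of their sets $E$. This is impossible, because both agree on that pair with the decoded orientation. ∎

## Appendix B. Proof of the Lower Bound in Theorem 4.2

### B.1 From Tests to Losses

A *system* consists of finitely many *tests*, each with a finite nonempty set of labels, together with a family of *concepts*, which are partial labelings of the tests. Its *size* is the number of test–label pairs.

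A set of tests is *shattered* if two labels can be chosen for each test so that every combination of them occurs in some concept. The *dimension* of the system is the size of a largest shattered set; this is the Natarajan dimension. The system is *$\varepsilon$-hard* if, for some distribution on concepts, every total labeling extends a random concept with probability at most $\varepsilon$.

**Lemma B.1.** *Suppose an $\varepsilon$-hard system has size at most $n$ and dimension at most $d$, and each concept labels fewer than $k$ tests. Then $N(n,d,k)\ge1/\varepsilon$.*

*Proof.* Let $V$ be the set of test–label pairs, and order the tests. For a concept $g$ and each test $\tau$ that it labels, form the set consisting of $(\tau,g(\tau))$ and all points of earlier tests. Let $\zeta_g(v)\in\{0,\dots,k-1\}$ count the sets that omit $v$.

No pair is ever oriented from a later test to an earlier one. Within a test, for $a\ne b$, we have $\zeta_g(\tau,a)<\zeta_g(\tau,b)$ exactly when $g(\tau)=a$. So the pairs of a shattered set lie within distinct tests, and these tests are shattered. The comparison dimension is therefore at most $d$.

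A permutation defines a total labeling, by taking the first point of each test. If the permutation sorts $\zeta_g$, this labeling extends $g$. So each permutation sorts concepts of total probability at most $\varepsilon$. ∎

### B.2 Two Gadgets

An *$(s,\theta)$-gadget* has an alphabet $\Sigma$ with $4\le|\Sigma|\le\theta^{24}$, a set $\Omega\subseteq\Sigma^s$, and a set of tests with at most $|\Sigma|^{3s}$ test–label pairs. Each test $\tau$ is a partial function of an input $y=(y^0,y^1)\in\Omega^2$. It comes with a set $P_\tau\subseteq[s]$ of size greater than $s/2$. We require three properties.

- **(G1)** If $\tau(y)$ and $\tau(\tilde y)$ are defined and different, then $y^h_v\ne\tilde y^h_v$ for all $v\in P_\tau$ and $h\in\{0,1\}$.
- **(G2)** No two tests are shattered by the inputs.
- **(G3)** Each input $y$ has a random set $Q(y)$ of at most $4^s$ tests defined at $y$, with the following property. For every total labeling $\Lambda$, the set
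$$G(\Lambda)=\big\{y:\ \Pr\big(\Lambda(\tau)=\tau(y)\text{ for all }\tau\in Q(y)\big)>1/\theta\big\}$$
has density at most $\theta^{-s}$ in $\Omega^2$.

**Lemma B.2.** *For every $s\ge32$ there is an $(s,2)$-gadget.*

*Proof.* Let $|\Sigma|=256$. The fraction of words that agree with a given word in at least $s/4$ positions is at most $2^s256^{-s/4}=2^{-s}$. So we can greedily choose a set $\Omega$ of $2^s$ words, any two of which agree in fewer than $s/4$ positions.

For each two inputs that differ in both halves, create a test that is defined only at those inputs and tells them apart. Let $P_\tau$ be the set of positions at which both halves differ. Then $|P_\tau|>s/2$, the size is at most $16^s$, and (G1) holds. Property (G2) holds because shattering requires four inputs in a common domain.

Let $Q(y)$ contain all tests defined at $y$. No two members of $G(\Lambda)$ differ in both halves. Identify $\Omega$ with a cyclic group. Each diagonal $\{(a,a+b):a\in\Omega\}$ then contains at most one member of $G(\Lambda)$, which gives (G3). ∎

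**Lemma B.3.** *For every $s\ge32$ and every prime $q\ge16s^2$ there is an $(s,q^{1/8})$-gadget.*

*Proof.* Let $\Sigma=\mathbb Z_q^3$ and $\Omega=\Sigma^s$. For $\alpha\in\mathbb Z_q$, define $h_\alpha:\Sigma\to\mathbb Z_q^2$ by
$$h_\alpha(a,b,c)=\big(b-\alpha a,\ c-a(b-\alpha a)\big).$$
Its fiber over $(\beta,\gamma)$ is the line $\{(a,\alpha a+\beta,\beta a+\gamma):a\in\mathbb Z_q\}$. We first prove two facts.

*Fact 1: No two values of $h_\alpha$ occur with two values of $h_{\alpha'}$ in all four combinations.* This is clear if $\alpha=\alpha'$. Otherwise, values $(\beta,\gamma)$ and $(\beta',\gamma')$ that occur together satisfy
$$(\alpha-\alpha')(\gamma-\gamma')=(\beta-\beta')^2 .$$
The alternating sum of the four equations gives $2(\beta_1-\beta_2)(\beta_1'-\beta_2')=0$. By symmetry, suppose $\beta_1=\beta_2$. The equations then force $\gamma_1=\gamma_2$, a contradiction.

*Fact 2: Let $A_\alpha$ be the orthogonal projection that averages over the fibers of $h_\alpha$. Then $M=\mathbb E_\alpha A_\alpha$ has norm at most $2/q$ on mean-zero functions.* Put $T_{t,v}g(a,b,c)=g(a+t,b+v,c+bt-av)$. Then $A_\alpha=\mathbb E_tT_{t,\alpha t}$, and so
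$$M=\tfrac1qI+\mathbb E_{t,v}T_{t,v}-\tfrac1q\mathbb E_vT_{0,v}.$$
The operator $\mathbb E_vT_{0,v}$ is an orthogonal projection, hence $0\preceq M\preceq\frac1qI+\mathbb E_{t,v}T_{t,v}$. Decompose the function space according to the additive characters $\chi$ of the last coordinate. On functions $g(a,b)\chi(c)$, the operator $\mathbb E_{t,v}T_{t,v}$ has kernel $q^{-2}\chi(ba'-ab')$. For trivial $\chi$, it takes the mean. For other $\chi$, it is $1/q$ times a unitary matrix. This proves Fact 2.

*The tests.* A test is a triple $(P,\alpha,w)$. Here $P\subseteq[s]$ has size greater than $s/2$, and with $U=\{0,1\}\times P$ we have $\alpha\in\mathbb Z_q^U$ and $w\in(\mathbb Z_q^2)^U$. The first entry of $w$ is required to be zero. The test takes the value $z\in\mathbb Z_q^2$ at $y$ if
$$h_{\alpha_u}(y_u)=z+w_u\quad\text{for all }u\in U,$$
and it is undefined if there is no such $z$. The size is at most $2^sq^{2s}q^{4s}\le|\Sigma|^{3s}$.

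Property (G1) is immediate. Any two tests share a coordinate $u$, so (G2) follows from Fact 1. To form $Q(y)$, for each $P$ draw a uniform $\alpha$ and take the unique $w$ for which the test is defined at $y$.

*Proof of (G3).* Suppose $G(\Lambda)$ has density greater than $q^{-s/8}$, and draw $y$ uniformly from it. Let $D\subseteq\{0,1\}\times[s]$ be a maximal set such that some value of $y_D$ has probability at least $q^{-5|D|/2}$. That probability is at most $q^{s/8-3|D|}$, so $|D|\le s/4$. Condition on this value. By maximality, for every $K$ disjoint from $D$, the density of $y_K$ with respect to the uniform law is at most $q^{|K|/2}$.

Choose $P$ of size at least $3s/4$ such that $U=\{0,1\}\times P$ avoids $D$. Let $\phi$ be the density of $y_U$. Write $\phi=\sum_{K\subseteq U}\phi^K$, where $\phi^K$ depends only on the coordinates in $K$ and has mean zero in each of them. The component $\phi^K$ is an orthogonal projection of the density of $y_K$, so $\|\phi^K\|_2^2\le q^{|K|/2}$. Writing $A_\alpha=\bigotimes_{u}A_{\alpha_u}$, Fact 2 gives
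$$\mathbb E_\alpha\|A_\alpha\phi\|_2^2=\langle\phi,M^{\otimes U}\phi\rangle\le\sum_{K\subseteq U}\Big(\frac2{\sqrt q}\Big)^{|K|}\le\Big(1+\frac2{\sqrt q}\Big)^{2s}\le e .$$

For fixed $\alpha$, consider the event that $\Lambda$ is correct on the test drawn for $P$. This event depends only on $(h_{\alpha_u}(y_u))_{u\in U}$. Under the uniform law it has probability $q^{-2}$, because $z$ is then uniform and independent of $w$. By Cauchy–Schwarz, its probability under $\phi$, averaged over $\alpha$, is at most $\sqrt e/q<q^{-1/8}$. This contradicts the definition of $G(\Lambda)$. ∎

### B.3 Combining Gadgets

**Lemma B.4.** *Let $m\ge s\ge32$ and $\theta\ge2$, with $\theta=2$ or $m=s$. If an $(s,\theta)$-gadget exists, then there is a $\theta^{-sm/20}$-hard system of dimension at most $1$ and size at most $\theta^{336m}$, whose concepts each label at most $m16^s$ tests.*

*Proof.* **Priorities.** This step adapts Pabbaraju (2026). For each unordered pair $\{i,j\}\subseteq[m]$, draw an independent infinite sequence of i.i.d. uniform elements of $[s]$. For $|P|>s/2$, let $t_{ij}(P)$ be the first time this sequence enters $P$. Let $W_{ij}(P)$ be the set of its first $t_{ij}(P)$ entries.

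Since $\mathbb E(4/3)^{t_{ij}(P)}\le2$, the sum $\sum_{j\ne i}t_{ij}(P)$ exceeds $10m$ with probability at most $2^m(3/4)^{10m}<8^{-m}$. There are at most $4^m$ choices of $(i,P)$. We can therefore fix sequences for which all these sums are at most $10m$.

**Tests.** An input is now $x=(x_1,\dots,x_m)\in(\Omega^2)^m$. A *global test* is specified by an index $i$, a gadget test $\tau$, and, for every $j\ne i$, a bit $r_j$ and a word $\omega_j\in\Sigma^{W_{ij}(P_\tau)}$. It is defined at $x$ if $\tau(x_i)$ is defined and $x_j^{r_j}$ agrees with $\omega_j$ for all $j\ne i$. Its value is then $\tau(x_i)$. The size is at most
$$m2^m|\Sigma|^{3s+10m}\le|\Sigma|^{14m}\le\theta^{336m}.$$

No two global tests are shattered by the inputs. If they have the same index, this follows from (G2), or is trivial when their gadget tests coincide. Suppose instead that they have indices $i\ne j$ and gadget tests $\tau,\tau'$. By symmetry, assume $t_{ij}(P_\tau)\ge t_{ij}(P_{\tau'})$. Then $W_{ij}(P_\tau)$ meets $P_{\tau'}$. On the domain of the first test, a symbol of $x_j$ at a position in $P_{\tau'}$ is therefore fixed. By (G1), the second test takes at most one value there.

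**Concepts.** Draw $x$ uniformly. A *trial* at $(i,r)\in[m]\times\{0,1\}^m$ draws a fresh copy of $Q(x_i)$. For each $\tau\in Q(x_i)$, it records the unique global test with data $i,\tau,(r_j)_{j\ne i}$ that is defined at $x$, together with its value.

If $\theta=2$, perform $sm$ trials at independent uniform pairs $(i,r)$. Otherwise $m=s$, and we perform $sm$ trials at every pair $(i,r)$. The random concept consists of all recorded labels. In both cases it labels at most $m16^s$ tests. Each concept is a restriction of the labeling given by an input, so the dimension is at most $1$.

**Hardness.** Fix a total labeling $\Lambda$ of the global tests. Given $r$, call $x_j^{r_j}$ the *shown* half of $x_j$. For each $i$, the bits and shown halves at the indices $j\ne i$ turn $\Lambda$ into a total labeling of the gadget tests. Let $G_{i,r}\subseteq\Omega^2$ be the set that (G3) associates with this labeling. It depends on neither $r_i$ nor $x_i$, and it has density at most $\delta^2$, where $\delta=\theta^{-s/2}$.

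Call $(i,r)$ *easy* if $x_i\in G_{i,r}$. Given $x$, a trial at a pair that is not easy agrees with $\Lambda$ with probability at most $1/\theta$.

Call $a\in\Omega$ *heavy* for $(i,r)$ if $(a,b)\in G_{i,r}$ for more than $\delta|\Omega|$ words $b$. At most $\delta|\Omega|$ words are heavy. Call $(i,r)$ a *hit* in either of the following cases:

- $r_i=1$ and $x_i^0$ is heavy;
- $r_i=0$, $x_i^0$ is not heavy, and $x_i\in G_{i,r}$.

Fix $r$ and condition on all $m$ shown halves. A hit at $(i,r)$ requires the other half of $x_i$ to lie in a fixed set of density at most $\delta$. These events are independent over $i$. A union bound over $r$ and over sets of indices shows that some $r$ has at least $m/4$ hits with probability at most
$$4^m\delta^{m/4}=4^m\theta^{-sm/8}\le\theta^{-sm/16}.$$

If $(i,r)$ is easy, then either it or the pair obtained by flipping $r_i$ is a hit. So if at least half of all pairs are easy, at least a quarter are hits, and some $r$ has at least $m/4$ hits. Hence, except with probability $\theta^{-sm/16}$, fewer than half of the pairs are easy.

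For such $x$, all trials agree with $\Lambda$ with probability at most $(3/4)^{sm}$ if $\theta=2$, and at most $\theta^{-sm}$ otherwise. In total, $\Lambda$ extends the concept with probability at most $2\theta^{-sm/16}\le\theta^{-sm/20}$. ∎

### B.4 Proof of the Bound

Let $k_0$ be a large absolute constant. First suppose $k_0\le k\le n$, and put $s=\lfloor(\log k)/1000\rfloor\ge32$.

- If $k\ge\log^2n$, use Lemma B.2 with $m=\lfloor(\log n)/336\rfloor$. Then $s\le m\le\sqrt k$.
- If $k<\log^2n$, use Lemma B.3 with $m=s$ and a prime $q$ between $\frac12n^{1/(42s)}$ and $n^{1/(42s)}$. Since $s\le\log\log n$ and $n\ge k_0$, we have $q\ge16s^2$.

In both cases $m16^s<k$, $\theta^{336m}\le n$ and $m\log\theta\ge c\log n$. Lemma B.4 therefore gives an $n^{-c\log k}$-hard system of size at most $n$ and dimension at most $1$, whose concepts label fewer than $k$ tests.

For general $d\le\sqrt n$, put $n'=\lfloor n/d\rfloor$ and $k'=\lfloor k/d\rfloor$. If $k'\ge k_0$, take $d$ disjoint copies of the system for $(n',k')$, with an independent concept in each. The union has size at most $n$ and dimension at most $d$, and its concepts label fewer than $k$ tests. It is $(n')^{-cd\log k'}$-hard. Since $n'\ge\lfloor\sqrt n\rfloor$, Lemma B.1 gives the bound.

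If $k'<k_0$, then $\log(2+k/d)=O(1)$. Take the binary functions with exactly $d$ zeros. The pairs of a shattered set are disjoint and each contains a zero, so the comparison dimension is at most $d$. No permutation sorts two of these functions, and there are $\binom nd\ge n^{d/2}$ of them. ∎

## Appendix C. Proof of Corollary 5.1

Part 1 is Theorem 4.2 with $k=n$. If $d=0$, all cuts are comparable and one permutation suffices.

For part 2, take a shattered set of $n$ pairs, and let $\mathbb P$ be uniform on their at most $2n$ endpoints. For a given pair, one endpoint appears among the first $\lfloor n/2\rfloor$ sample points and the other among the rest with probability at least $(1-e^{-1/6})^2>1/50$. If the sample contains $X$ of the pairs, then at least $2^X$ permutations are needed. Jensen's inequality gives $\mathbb E2^X\ge2^{n/50}$.

For part 3, take disjoint sets $V_j$ with $|V_j|\le2^j$, for $j\ge1$, and classes $\mathbb J_j$ on them that attain $N(2^j,1,2^j)$. Rescale the functions of $\mathbb J_j$ to take values in $(j-\frac12,j+\frac12)$ on $V_j$. Extend them by the constant $i$ on every other $V_i$. The union of these classes is a loss class, for the absolute loss with all labels zero.

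A pair that can be oriented both ways lies within one $V_j$, and only functions of $\mathbb J_j$ orient it. The comparison dimension is therefore $1$.

Let $\mathbb P$ spread mass $2^{-j}$ uniformly over $V_j$. For $n\ge8$ and $j=\lfloor\frac13\log n\rfloor$, the sample contains all of $V_j$ with probability at least $1-2^je^{-n4^{-j}}\ge1/2$. Hence
$$\mathcal N_\Pi(n,\mathbb F_\ell,\mathbb P)\ge\tfrac12N(2^j,1,2^j)=n^{\Omega(\log n)},$$
and part 1 gives the matching upper bound. ∎
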